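\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cls}[1]{\textnormal{\textsc{#1}}}
\newcommand{\CNF}{\cls{CNF}}
\newcommand{\TCNF}{\cls{3CNF}}
\newcommand{\Horn}{\cls{Horn}}
\newcommand{\DefHorn}{\cls{DefHorn}}
\newcommand{\NUHorn}{\cls{NUHorn}}
\newcommand{\LB}{\cls{Local-Backbone}_\rho}
\newcommand{\ILB}{\cls{Iterative-Local-Backbone}_\rho}
\newcommand{\SUS}{\cls{Small-Unsatisfiable-Subset}_\rho}
\newcommand{\GCSP}{\cls{Gap-CSP}}
\newcommand{\CCC}{\mathcal{C}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\polylog}{polylog}
\title{Nearly Optimal Time Bounds for Approximating Local Backbones}
\author{Claude}
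\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variable is a $k$-backbone of a CNF formula if at most $k$ clauses suffice
to force its value. De Haan, Kanj and Szeider proved that recognizing
$k$-backbones is W[1]-hard, even for definite Horn formulas. We ask how much
time can be saved by settling for a witness of $\rho(k)\cdot k$ clauses.
Assuming the Exponential Time Hypothesis, we answer this up to
polylogarithmic factors in the exponent. For 3CNF formulas of length $N$,
time $f(k)N^{k/\polylog k}$ does not suffice for any computable $\rho$, so
exhaustive search is nearly optimal. For Horn formulas the exponent is
$\lambda=\lceil k/(1+\lfloor\log\rho(k)\rfloor)\rceil$: time
$f(k)N^{O(\lambda)}$ suffices and time $f(k)N^{\lambda/\polylog\lambda}$ does
not, for every computable nondecreasing $\rho$ for which $\lambda$ is
unbounded. This lower bound holds already for definite Horn 3CNF formulas
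with one unit clause. We obtain corresponding bounds for small unsatisfiable
subsets, and for iterative local backbones of satisfiable 3CNF formulas and
of Horn formulas without unit clauses.
\end{abstract}

\section{Introduction}

When all models of a formula $\varphi$ agree on a variable $x$, this variable
is called a \emph{backbone} of $\varphi$. Often a few clauses explain why. A
\emph{witness} for $x$ is a subset of $\varphi$ that entails $x$ or entails
$\neg x$, and $x$ is a \emph{$k$-backbone} if it has a witness of at most $k$
clauses. Assigning $k$-backbones, simplifying the formula and repeating
yields the \emph{iterative $k$-backbones}. Both notions are due to de Haan,
Kanj and Szeider~\cite{HKS13}. Their main result is that recognizing
$k$-backbones is W[1]-complete, and that it remains hard for definite Horn
3CNF formulas with a single unit clause.

\paragraph{Approximating Local Backbones}
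Exhaustive search finds a witness of $k$ clauses in time $N^{O(k)}$, where
$N$ is the length of the formula. But a larger witness justifies the same
simplification of $\varphi$, and it may be much cheaper to find. To measure
the saving, fix a class $\CCC$ of formulas and a \emph{ratio} $\rho$, by which
we mean a computable function from positive integers to positive integers.

\begin{quote}
$\LB[\CCC]$

\emph{Instance:} A formula $\varphi\in\CCC$, one of its variables $x$, and a
positive integer $k$.

\emph{Parameter:} $k$.

\emph{Task:} Accept if $x$ is a $k$-backbone of $\varphi$, and reject if it is
not a $\rho(k)k$-backbone.
\end{quote}

\noindent
The problem $\ILB[\CCC]$ is the same task for iterative backbones; we consider
it only for satisfiable formulas. In $\SUS[\CCC]$ one must accept if
$\varphi$ has an unsatisfiable subset of at most $k$ clauses, and reject if it
has none of at most $\rho(k)k$ clauses. The choice $\rho=1$ gives the exact
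problems of~\cite{FSW06,HKS13}.

\paragraph{Results}
Assuming the Exponential Time Hypothesis (ETH), we determine the exponent of
$N$ that these problems require, up to polylogarithmic factors. Put
\[
  r(k)=1+\lfloor\log\rho(k)\rfloor
  \qquad\text{and}\qquad
  \lambda(k)=\lceil k/r(k)\rceil .
\]
Under ETH there is a constant $c$ such that the following hold, where $f$
ranges over computable functions.
\begin{enumerate}
\item For every ratio $\rho$, no algorithm solves $\LB[\TCNF]$ in time
  $f(k)N^{O(k/\log^c 2k)}$ (Theorem~\ref{thm:cnf}).
\item For every nondecreasing ratio $\rho$ with $\lambda$ unbounded, no
  algorithm solves $\LB$ in time $f(k)N^{O(\lambda/\log^c 2\lambda)}$ on
  definite Horn 3CNF formulas with one unit clause (Theorem~\ref{thm:horn}).
\end{enumerate}
Exhaustive search nearly matches the first bound. A simple algorithm with
running time $f(k)N^{O(\lambda)}$ for all Horn formulas nearly matches the
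second (Theorem~\ref{thm:alg}). For example, the ratio
$2^{\lfloor\sqrt k\rfloor}$ requires exponent $k^{1/2-o(1)}$ for Horn
formulas, and exponent $O(\sqrt k)$ is enough. For 3CNF formulas even a tower
of exponentials requires exponent $k^{1-o(1)}$. Table~\ref{tab} lists the
results, which cover every W[1]-hard entry of the complexity map
in~\cite{HKS13}. The other entries are fixed-parameter tractable already for
$\rho=1$.

\begin{table}[tb]
\centering
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}\toprule
$\CCC$ & $\LB[\CCC]$ & $\ILB[\CCC]$\\ \midrule
\CNF, \TCNF & $k$\quad(Thm~\ref{thm:cnf}) & $k$\quad(Thm~\ref{thm:iter})\\
\DefHorn & $\lambda$\quad(Thms~\ref{thm:alg}, \ref{thm:horn})
         & polynomial time~\cite{HKS13}\\
\NUHorn & $\lambda$\quad(Thms~\ref{thm:alg}, \ref{thm:horn})
        & $\lambda$\quad(Thm~\ref{thm:iter})\\ \bottomrule
\end{tabular}
\caption{The optimal exponent of $N$ under ETH, up to polylogarithmic factors.
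The lower bounds in the last two rows assume that $\rho$ is nondecreasing and
$\lambda$ is unbounded.}
\label{tab}
\end{table}

The difficulty is to create an arbitrarily large gap while keeping the
parameter nearly linear. We first transform a constraint satisfaction problem
so that a no-instance has no fractional solution of small support, not even
an approximate one. The number of variables does not depend on the bound on
the support. For 3CNF formulas, linear programming duality turns a small
witness into such a fractional solution. For Horn formulas we pass to a graph
that is just dense enough to preserve genuine solutions. In this graph, the
layers of a derivation either grow geometrically or yield an approximate
fractional solution.

\paragraph{Related Work}
The closest work concerns the exact problems. Fellows, Szeider and
Wrightson~\cite{FSW06} proved W[1]-completeness for small unsatisfiable
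subsets, and de Haan, Kanj and Szeider treated local backbones and restricted
classes~\cite{HKS13,HKS17}. The clique reduction in~\cite{HKS13} squares the
parameter, so under ETH it excludes exponent $o(\sqrt k)$ for $\rho=1$. One
can start that reduction from the sparse instances of Marx~\cite{Marx10} or of
Bafna, Karthik and Minzer~\cite{BKM25} instead. This cannot give more than a
constant ratio, because satisfying each constraint separately already gives a
witness of linear size. The theorem of~\cite{BKM25} is our starting point.

Alekhnovich, Buss, Moran and Pitassi~\cite{ABMP01} proved that the length of a
shortest Horn resolution refutation is NP-hard to approximate within
$2^{\log^{1-o(1)}N}$; this concerns polynomial time. Strong parameterized
inapproximability is known for minimum satisfying assignments of monotone
circuits~\cite{Marx13,GLRZ26}. There only the true inputs are counted, whereas
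a witness also pays for every step of the derivation.

We borrow several ideas. Soundness against short lists of values appears
in~\cite{BK22,GRS24}. Routing networks are a standard tool for keeping
reductions nearly linear~\cite{PS94}. The inequalities in
Section~\ref{sec:cnf} resemble the flow formulas of~\cite{AR01}. Constructions
from generic or random polynomials go back to~\cite{BBK13,Bukh15}, and were
applied to hardness of approximation in~\cite{BKN21}. Our derandomization is a
version with free variables of Braunfeld's observation~\cite{Bra26} that
first-order model checking on finite fields is fixed-parameter tractable. The
algorithm cuts a derivation into blocks and unfolds it, as is done in
simulations of time by space~\cite{HPV77,Wil25}.

\section{Preliminaries}

Logarithms are binary. The letter $f$ denotes a computable function that may
change from one occurrence to the next. In our constructions, all constants
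hidden by $O(\cdot)$ are absolute.

\subsection{Formulas and Local Backbones}

We treat clauses as sets of literals and formulas as sets of clauses. The
length $N\ge2$ of an input formula is its number of literal occurrences. In
$\TCNF$ each clause has at most three literals, in $\Horn$ at most one
positive literal, and in $\DefHorn$ exactly one positive literal. The class
$\NUHorn$ consists of the Horn formulas without unit clauses.

We also read a Horn clause as a rule. Its \emph{body} is the set of its
negated variables, and its \emph{head} is its positive variable, or $\bot$ if
there is none. A Horn formula is unsatisfiable exactly when forward chaining
derives $\bot$.

The reduct $\varphi|_Y$ results from making the literals in $Y$ true and
simplifying. As shown in the proof of~\cite[Lemma~2]{HKS13}, for every
literal $l$ and every $j$,
\begin{equation}\label{eq:reduct}
  \text{at most $j$ clauses of $\varphi$ entail $l$}
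  \iff
  \text{$\varphi|_{\{\overline l\}}$ has an unsatisfiable subset of size at most $j$.}
\end{equation}
For satisfiable $\varphi$, a variable $x$ is an \emph{iterative $k$-backbone}
if there are literals $l_1,\dots,l_j$ with $l_j\in\{x,\neg x\}$ such that each
$l_i$ is entailed by at most $k$ clauses of
$\varphi|_{\{l_1,\dots,l_{i-1}\}}$.

\subsection{Parameterized Complexity}

ETH asserts that, for some $\varepsilon>0$, no deterministic algorithm decides
3SAT on $n$ variables in time $O(2^{\varepsilon n})$~\cite{IPZ01}. An instance
of \GCSP{} has an alphabet $\Sigma$ of size $n$ and $m$ constraints. Each
constraint consists of two variables and a set of allowed pairs in
$\Sigma^2$; we may assume that there are at most $2m$ variables. In a
\emph{yes-instance} some assignment satisfies all constraints. In a
\emph{no-instance} every assignment violates at least half of them.

\begin{theorem}[Bafna, Karthik and Minzer~\cite{BKM25}]\label{thm:bkm}
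Assuming ETH, there is a constant $c_0>0$ such that no algorithm distinguishes
yes-instances from no-instances of \GCSP{} in time
$f(m)\,n^{O(m/\log^{c_0}2m)}$.
\end{theorem}

The parameter in~\cite{BKM25} is the number of variables, and the number of
constraints is linear in it. Increasing their constant by one absorbs the
constant factors in the exponent. We fix $c=c_0+7$.

\subsection{Polynomials over Finite Fields}

A uniformly random polynomial over $\F_p$ of total degree at most $D$ takes
independent uniform values at any $D+1$ distinct points. Indeed, for each of
these points some product of $D$ affine functions is nonzero there and
vanishes at the others. So evaluation at the points is a surjective linear
map.

To remove the randomness we use two classical results on first-order formulas
in the language of rings. By Ax~\cite{Ax68}, it is decidable whether a
sentence holds in all finite fields. By Kiefe~\cite{Kiefe76}, every formula
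$\psi(\theta)$ is equivalent, in all sufficiently large finite fields, to one
Boolean combination of formulas $\exists y\,(g(\theta,y)=0)$. Here $y$ is a
single variable and each $g$ has integer coefficients.

\begin{lemma}\label{lem:search}
Given a ring formula $\psi(\theta_1,\dots,\theta_j)$ and a prime $p$ such that
$\psi$ has a solution in $\F_p$, one can find a solution in time
$f(\psi)\,p^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\psi_i(\theta_1,\dots,\theta_i)$ be
$\exists\theta_{i+1}\cdots\exists\theta_j\,\psi$. Enumerate pairs consisting
of a Boolean combination $\psi_i'$ as above and an integer $n_i$. Use Ax's
procedure to test whether $\psi_i$ and $\psi_i'$ are equivalent in all finite
fields with at least $n_i$ elements. By Kiefe's theorem the search ends, after
a time that depends only on $\psi$.

If $p<\max_i n_i$, find a solution by exhaustive search. Otherwise each
$\psi_i$ can be evaluated at a given tuple in time $f(\psi)p^{O(1)}$, by
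trying all $y\in\F_p$ in each part of $\psi_i'$. For $i=1,\dots,j$ in turn,
try all values of $\theta_i$ and keep one that makes $\psi_i$ true.
\end{proof}

\section{Constraint Satisfaction and Small Fractional Solutions}

Both lower bounds use the construction of this section. Its first ingredient
is a family of hash functions that forms a lossless expander on sets of size
at most $L$. The number of functions does not depend on $L$.

\begin{lemma}\label{lem:hash}
Given positive integers $h,M,L$, one can compute an integer $q_0$ with the
following property. For every prime $q\ge q_0$ one can find, in time
$f(h,M,L)q^{O(1)}$, polynomials $H_1,\dots,H_M\colon\F_q^h\to\F_q$ of degree at
most $L$ such that
\[
  \sum_{j=1}^M|H_j(X)|\ \ge\ (M-h)|X|
  \qquad\text{for all $X\subseteq\F_q^h$ with $|X|\le L$.}
\]
\end{lemma}
\begin{proof}
Choose the polynomials independently at random. Fix $X$ of size $w\le L$ and
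reveal the $Mw$ values $H_j(z)$, $z\in X$, one at a time. If the inequality
fails, then at least $hw+1$ of them repeat an earlier value of the same
polynomial. This has probability at most $2^{Mw}(L/q)^{hw+1}$. There are at
most $q^{hw}$ sets of size $w$, so the total probability of failure is at most
$2^{ML}L^{hL+2}/q$. Take $q_0>2^{ML}L^{hL+2}$.

The required property quantifies over at most $hL$ field elements and depends
only on equalities between points and between their hash values. Hence it is
expressed by a ring formula in the coefficients that does not depend on $q$,
and Lemma~\ref{lem:search} applies.
\end{proof}

For an instance of \GCSP{} with $m\ge16$ constraints we use the following
notation in the rest of the paper:
\[
  d=\lceil\log m\rceil,\qquad M=2^d,\qquad K=M(d+1),\qquad
  \delta=\frac1{6(d+1)} .
\]
The \emph{butterfly} $(V,E)$ has the $K$ nodes $(\ell,w)$, where
$0\le\ell\le d$ is the \emph{level} and $w\in\{0,1\}^d$. An edge joins
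$(\ell-1,w)$ and $(\ell,w')$ whenever $w$ and $w'$ agree outside position
$\ell$. Every node has degree $2$ or $4$. For $i,j\in\{0,1\}^d$, the
\emph{route} $P_{ij}$ is the path from $(0,i)$ to $(d,j)$ through the nodes
$(\ell,\,j_1\cdots j_\ell\, i_{\ell+1}\cdots i_d)$. A node determines $d$ of
the $2d$ bits of $(i,j)$, and an edge determines $d+1$ of them. So each node
lies on $M$ routes and each edge on $M/2$ routes.

A \emph{network} assigns to the nodes $v$ pairwise disjoint finite sets $A_v$
of \emph{values}. Each value $a\in A_v$ has a \emph{label} $\pi_e(a)$ for each
edge $e$ at $v$. A \emph{solution} chooses values $a_v\in A_v$ with
$\pi_e(a_v)=\pi_e(a_{v'})$ for every edge $e=vv'$.

A \emph{weighting} $\mu$ gives each value a nonnegative real weight, and
$|\mu|$ denotes the total weight. Its \emph{discrepancy} is
$\disc(\mu)=\sum_{e\in E}\disc_e(\mu)$, where for $e=vv'$
\[
  \disc_e(\mu)=\sum_{\text{labels }\gamma}\
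  \Bigl|\sum_{a\in A_v,\ \pi_e(a)=\gamma}\mu(a)
       -\sum_{a\in A_{v'},\ \pi_e(a)=\gamma}\mu(a)\Bigr| .
\]
A nonzero weighting of discrepancy $0$ can be viewed as a fractional solution.
We call a network \emph{$L$-sound} if $\disc(\mu)\ge\delta|\mu|$ for every
weighting $\mu$ that is supported on at most $L$ values.

\begin{lemma}\label{lem:network}
Given an instance $I$ of \GCSP{} with $m\ge16$ and an integer $L\ge1$, one can
construct a network in time $f(m,L)\,n^{O(1)}$ that has a solution if $I$ is a
yes-instance, and is $L$-sound if $I$ is a no-instance.
\end{lemma}
\begin{proof}
Index the constraints by $i\in\{0,1\}^d$, repeating some so that each occurs
at least once. Constraint $i$ has variables $\xi_i,\xi_i'$ and relation
$R_i\subseteq\Sigma^2$. In a no-instance, every assignment violates at least
$m/2\ge M/4$ of the indexed constraints.

Let $h=M/16$ and apply Lemma~\ref{lem:hash} with $h$, $M$ and $2L$. Choose a
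prime $q$ between $\max\{q_0,\lceil n^{1/h}\rceil\}$ and twice that number,
identify $\Sigma$ with a subset of $\F_q^h$, and index the hash functions by
$j\in\{0,1\}^d$. A value of a node will have an \emph{entry} in $\F_q^2$ for
each route through that node.
\begin{itemize}
\item The values of $(0,i)$ are the pairs $(z,z')\in R_i$. The entry for
  $P_{ij}$ is $(H_j(z),H_j(z'))$.
\item The values of $(d,j)$ are the maps $\kappa$ from the variables of $I$ to
  $\F_q$. The entry for $P_{ij}$ is $(\kappa(\xi_i),\kappa(\xi_i'))$.
\item Every other node has one value for each choice of its $M$ entries.
\end{itemize}
The label $\pi_e(a)$ is the tuple of entries of $a$ for the routes through
$e$. A node has at most $q^{2M}=(q^h)^{32}\le f(m,L)n^{32}$ values, which
gives the time bound.

\emph{Yes-instances.} Let $\alpha$ satisfy $I$. Choose
$(\alpha(\xi_i),\alpha(\xi_i'))$ at $(0,i)$ and $H_j\circ\alpha$ at $(d,j)$.
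The two ends of each route then have the same entry for that route. Using this
entry at all its inner nodes gives a solution.

\emph{No-instances.} Let $\mu$ be supported on at most $L$ values. Write
$\eta=\disc(\mu)$, and let $\sigma_\ell$ be the total weight on level $\ell$.
For $z\in\Sigma$, let $\omega(z)$ be the total weight of the level-$0$ values
that contain $z$, where $(z,z)$ counts twice. Thus
$\sum_z\omega(z)=2\sigma_0$. List the support of $\omega$ as $z_1,\dots,z_w$
with weights $\omega_1\ge\dots\ge\omega_w$, and put $\omega_{w+1}=0$. Note
that $w\le2L$.

For $y\in\F_q$, let $\dec_j(y)$ be the first $z_s$ with $H_j(z_s)=y$, or an
arbitrary element of $\Sigma$ if there is none. Let $\epsilon_s$ be the number
of indices $j$ with $\dec_j(H_j(z_s))\ne z_s$. By Lemma~\ref{lem:hash},
\[
  \epsilon_1+\dots+\epsilon_s=Ms-\sum_j|H_j(\{z_1,\dots,z_s\})|\le hs .
\]
Summation by parts gives
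\begin{equation}\label{eq:decode}
  \sum_s\omega_s\epsilon_s
  =\sum_s(\omega_s-\omega_{s+1})(\epsilon_1+\dots+\epsilon_s)
  \le h\sum_s\omega_s=\frac{M\sigma_0}{8}.
\end{equation}

Call an entry $(y,y')$ for $P_{ij}$ \emph{bad} if
$(\dec_j(y),\dec_j(y'))\notin R_i$. Let $b_{ij}(\ell)$ be the total weight of
those values of the level-$\ell$ node of $P_{ij}$ whose entry for $P_{ij}$ is
bad. The entry of a level-$0$ value can be bad only if one of its two symbols
is decoded incorrectly, so~\eqref{eq:decode} gives
$\sum_{i,j}b_{ij}(0)\le M\sigma_0/8$. For a value $\kappa$ of $(d,j)$, the map
$\dec_j\circ\kappa$ is an assignment for $I$, so at least $M/4$ entries of
$\kappa$ are bad. Hence $\sum_{i,j}b_{ij}(d)\ge M\sigma_d/4$.

If $e$ is the edge of $P_{ij}$ between levels $\ell-1$ and $\ell$, then the
label on $e$ determines the entry for $P_{ij}$. Therefore
$|b_{ij}(\ell)-b_{ij}(\ell-1)|\le\disc_e(\mu)$. Each edge lies on $M/2$
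routes, so summing along all routes and dividing by $M$ yields
\[
  \sigma_d/4-\sigma_0/8\le\eta/2 .
\]
The same argument, with the whole weight of a node in place of $b_{ij}(\ell)$,
gives $|\sigma_\ell-\sigma_{\ell'}|\le\eta/2$ for all $\ell,\ell'$. So
$\sigma_0$ and $\sigma_d$ are within $\eta/2$ of the average
$\sigma=|\mu|/(d+1)$. It follows that $\sigma/8-3\eta/16\le\eta/2$, and hence
$\eta\ge2\sigma/11\ge\delta|\mu|$.
\end{proof}

\section{Local Backbones of 3CNF Formulas}\label{sec:cnf}

We express each value of the network by a linear inequality over a small range
of integers. The inequalities of a solution add up to a contradiction. In an
$L$-sound network, any $L$ of the inequalities can be satisfied together.

\begin{lemma}\label{lem:cnf}
Given $I$ and $L$ as in Lemma~\ref{lem:network}, one can construct in time
$f(m,L)\,n^{O(1)}$ a formula $\varphi\in\TCNF$ and a variable $x$ such that:
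\begin{enumerate}
\item[(a)] $\varphi$ has a model with $x$ true, and no variable other than $x$
  is a backbone of $\varphi$;
\item[(b)] if $I$ is a yes-instance, then $O(Md^6)$ clauses of $\varphi$
  entail $x$;
\item[(c)] if $I$ is a no-instance, then every set of at most $L$ clauses of
  $\varphi$ has a model with $x$ false.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the network of Lemma~\ref{lem:network}. Introduce an unknown
$y_{e,\gamma}$ for each edge $e$ and each label $\gamma$ that occurs on it.
For $a\in A_v$ define
\[
  F_a(y)=\sum_{e\ni v}\pm\, y_{e,\pi_e(a)},
\]
with the plus sign if $v$ is the end of $e$ on the lower level. For a
weighting $\mu$, the absolute values of the coefficients of
$\sum_a\mu(a)F_a$ add up to $\disc(\mu)$.

Let $Z=3/\delta=18(d+1)$. Represent each unknown by
$\beta=\lceil\log(2Z+1)\rceil$ Boolean variables, read as a binary number
minus $Z$. The form $F_a$ involves at most $4\beta$ of these bits. For each
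assignment to them that gives $F_a\le0$, let $\{l_1,\dots,l_w\}$ be the clause
that excludes exactly this assignment. Introduce fresh variables
$u_1,\dots,u_w$ and the \emph{chain} of clauses
\[
  \{l_1,u_1\},\qquad \{\neg u_{i-1},l_i,u_i\}\quad(2\le i\le w),\qquad
  \{\neg u_w,x\}.
\]
Let $\varphi_a$ be the union of these chains, and let
$\varphi=\bigcup_a\varphi_a$. Then
$|\varphi_a|\le2^{4\beta}(4\beta+1)=O(d^5)$. When $x$ is false, an assignment
to the bits extends to a model of $\varphi_a$ if and only if $F_a\ge1$.

(a) Making $x$ and all chain variables true satisfies $\varphi$, whatever the
bits are. We can also make the variables of any one chain false, by choosing
bits that satisfy its first literal $l_1$. So each variable other than $x$
takes both values in models of $\varphi$.

(b) For a solution $(a_v)_{v\in V}$, the sum $\sum_vF_{a_v}$ is identically
zero. The inequalities $F_{a_v}\ge1$ therefore cannot all hold, and
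$\bigcup_v\varphi_{a_v}$ entails $x$. This set has $O(Kd^5)=O(Md^6)$ clauses.

(c) The given clauses lie in $\bigcup_{a\in S}\varphi_a$ for a nonempty set
$S$ of at most $L$ values. Let $y$ range over real vectors with coordinates in
$[-1,1]$, and let $\mu$ range over probability distributions on $S$. The
minimax theorem and $L$-soundness give
\[
  \max_y\min_{a\in S}F_a(y)=\min_\mu\max_y\sum_a\mu(a)F_a(y)
  =\min_\mu\disc(\mu)\ge\delta .
\]
Multiply an optimal $y$ by $Z$ and round each coordinate to a nearest integer.
The coordinates now lie in $[-Z,Z]$. Since $F_a$ has at most four terms, we
get $F_a\ge3-4\cdot\frac12=1$ for all $a\in S$. Different chains have no chain
variables in common, so this assignment extends to a model of
$\bigcup_{a\in S}\varphi_a$ with $x$ false.
\end{proof}

\begin{theorem}\label{thm:cnf}
Assume ETH, and let $\rho$ be any ratio. Then neither $\LB[\TCNF]$ nor
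$\SUS[\TCNF]$ can be solved in time $f(k)\,N^{O(k/\log^c2k)}$.
\end{theorem}
\begin{proof}
We use such an algorithm to solve an instance $I$ of \GCSP. If $m$ is below a
suitable absolute constant, exhaustive search takes polynomial time. Otherwise
put $k=Md^7$ and $L=\rho(k)k$, and apply Lemma~\ref{lem:cnf}. Since $d$ is
large, the witness in~(b) has fewer than $k$ clauses.

So for a yes-instance, $x$ is a $k$-backbone of $\varphi$, and
$\varphi\cup\{\{\neg x\}\}$ has an unsatisfiable subset of size at most $k$.
For a no-instance, (a) and~(c) show that $x$ is not an $L$-backbone, and that
$\varphi\cup\{\{\neg x\}\}$ has no unsatisfiable subset of size at most $L$.

Both $k$ and $L$ are computable from $m$, so $N\le f(m)n^{O(1)}$. Moreover,
$k/\log^c2k\le M/d^{c_0}$. The total time is therefore
$f(m)n^{O(m/\log^{c_0}2m)}$, which contradicts Theorem~\ref{thm:bkm}.
\end{proof}

\section{Local Backbones of Horn Formulas}

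\paragraph{Upper bound}
For Horn formulas, a larger ratio does reduce the exponent. We write $r$ and
$\lambda$ for $r(k)$ and $\lambda(k)$.

\begin{theorem}\label{thm:alg}
For every ratio $\rho$, both $\SUS[\Horn]$ and $\LB[\Horn]$ can be solved in
time $f(k)\,N^{O(\lambda)}$.
\end{theorem}
\begin{proof}
By~\eqref{eq:reduct} it suffices to treat the first problem. Let
$r'=\min\{r,k\}$, so that $r'\lambda\ge k$. For $B\subseteq\varphi$, let
$\In(B)$ be the set of variables that occur in a body of $B$ but not as a head
of $B$. We fill a partial table whose entry $W_i(Y)$, if defined, is a subset
of $\varphi$ that derives every element of $Y$.

In round $i=1,\dots,r'$, go through all $B\subseteq\varphi$ with
$|B|\le\lambda$ and $|\In(B)|\le k$. For each $B$, go through all ways of
writing $\In(B)$ as a disjoint union of possibly empty sets
$Y_1,\dots,Y_{i-1}$ such that every $W_j(Y_j)$ is defined. Form
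\[
  W=B\cup W_1(Y_1)\cup\dots\cup W_{i-1}(Y_{i-1}).
\]
For each set $Y$ of heads of $B$ that $W$ derives, put $W_i(Y)=W$ unless this
entry is already defined. Accept if $W_{r'}(\{\bot\})$ is defined at the end.
Once $\rho(k)$ is known, this takes time $k^{O(k)}N^{O(\lambda)}$.

By induction,
$|W_i(Y)|\le\lambda+\sum_{j<i}\lambda2^{j-1}=\lambda2^{i-1}$. So if the
algorithm accepts, it has found an unsatisfiable subset of at most
$\lambda2^{r-1}\le\rho(k)k$ clauses.

Conversely, suppose that some subset of at most $k$ clauses is unsatisfiable.
Forward chaining gives a sequence of at most $k$ rules with distinct heads, in
which each body consists of earlier heads and the last head is $\bot$. Cut it
into consecutive, possibly empty, blocks $B_1,\dots,B_{r'}$ of size at most
$\lambda$, with the last rule in $B_{r'}$. We claim that $W_i(Y)$ is defined
for every set $Y$ of heads of $B_i$. Take $B=B_i$, and let $Y_j$ consist of
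the elements of $\In(B_i)$ that are heads of $B_j$. By induction all
$W_j(Y_j)$ with $j<i$ are defined. The resulting set $W$ derives $\In(B_i)$,
and then all heads of $B_i$ in their order. This proves the claim, so the
algorithm accepts.
\end{proof}

\paragraph{Lower bound}
A Horn rule can require that a value has a consistent value at a neighboring
node. This alone gives no weighting of small discrepancy, since many values
may rely on the same neighbor. We prevent this by replacing each value with
many copies and linking the copies very sparsely.

Put $t=12/\delta=72(d+1)$ and $\dim(v)=t\deg(v)/2+3$ for $v\in V$. For a prime
$p$, a \emph{point over $v$} is a vector in $\F_p^{\dim(v)}$. Points over
different nodes are regarded as different, and a point inherits $\deg$ and
$\dim$ from its node. A \emph{link system} gives, for each edge $vv'$, a list
of $t$ polynomials in $\dim(v)+\dim(v')$ variables. Points $u$ over $v$ and
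$u'$ over $v'$ are \emph{linked} if all $t$ polynomials vanish at $(u,u')$.

\begin{lemma}\label{lem:links}
Given $d$ and $L$, one can compute an integer $p_0$ such that, for every prime
$p\ge p_0$, one can find in time $f(d,L)p^{O(1)}$ a link system with the
following properties.
\begin{enumerate}
\item[(a)] For every $(a_v)\in\F_p^V$ there are points $u_v$ over $v$, with
  first coordinate $a_v$, such that $u_v$ and $u_{v'}$ are linked for every
  edge $vv'$.
\item[(b)] Every set $S$ of at most $L$ points contains at most
  $\frac1t\sum_{u\in S}\dim(u)$ linked pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all polynomials independently at random, with degree at most
$\max\{L^2,2K+2\}$. Both properties are expressed by a ring formula in the
coefficients that does not depend on $p$. By Lemma~\ref{lem:search} it
suffices to show that, for $p>K$, each fails with probability at most
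$f(d,L)/p$.

(b) Describe a violation by the nodes of its points and a list of $w$ linked
pairs, where $tw>\sum_u\dim(u)$. There are at most $f(d,L)$ descriptions. Each
has at most $p^{\sum_u\dim(u)}$ realizations by distinct points. In a
realization, each polynomial is evaluated at no more than $L^2$ arguments, all
distinct, so the $w$ links are all present with probability $p^{-tw}$. Each
description therefore contributes at most $1/p$.

(a) Fix $(a_v)$ and let $s_v=\dim(v)-2$, so that $\sum_vs_v=t|E|+K$. For
$b\in\{0,\dots,K\}$, let $X_b$ count the tuples $(y_v)_{v\in V}$, with
$y_v\in\F_p^{s_v}$, for which the points $(a_v,b,y_v)$ are linked along every
edge. Then $\mathbb E X_b=p^K$.

Consider ordered pairs of tuples that agree exactly on a set $Q\subseteq V$,
and let $e(Q)$ be the number of edges inside $Q$. There are at most
$p^{2t|E|+2K-\sum_{v\in Q}s_v}$ such pairs. Both tuples are counted with
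probability $p^{-2t|E|+te(Q)}$. Since
\[
  t\,e(Q)\le\sum_{v\in Q}t\deg(v)/2=\sum_{v\in Q}s_v-|Q|,
\]
these pairs contribute at most $p^{2K-|Q|}$ to $\mathbb E X_b^2$. Hence
$\operatorname{Var}X_b\le2^Kp^{2K-1}$.

Expand $\prod_b(X_b-p^K)^2$ in the indicator variables of the tuples. Each
term involves at most $2K+2$ arguments of each polynomial, and arguments that
belong to different $b$ are distinct. So the expectation is the same as for
fully random functions, for which the $X_b$ are independent. It thus equals
$\prod_b\operatorname{Var}X_b$. If all $X_b$ vanish, the product is
$p^{2K(K+1)}$. By Markov's inequality this happens with probability at most
$(2^K/p)^{K+1}$. A union bound over the $p^K$ choices of $(a_v)$ bounds the
failure probability by $2^{K(K+1)}/p$.
\end{proof}

Given a network, choose a prime $p$ between $\max\{p_0,\max_v|A_v|\}$ and
twice that number. Identify each $A_v$ with a subset of $\F_p$, and take the
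link system of Lemma~\ref{lem:links}. Let $U$ be the set of points whose first
coordinate is a value of their node; we call it the \emph{value} of the point.
Two points of $U$ over the two ends of an edge $e$ are \emph{neighbors along
$e$} if they are linked and their values have the same label on $e$. For
$S\subseteq S'\subseteq U$, we say that $S'$ \emph{supports} $S$ if every
point of $S$ has a neighbor in $S'$ along every edge at its node.

\begin{lemma}\label{lem:growth}
If the network is $L$-sound, $S'$ supports $S$, and $|S'|\le L$, then
$|S'|\ge(1+\delta/16)|S|$.
\end{lemma}
\begin{proof}
A \emph{port} is a pair $(u,e)$, where $u\in S'$ and $e$ is an edge at the
node of $u$. Let $\nu(u,e)$ be the number of neighbors of $u$ in $S'$ along
$e$. Let $P$ be the number of ports, and $P_0$ the number of ports with
$\nu=0$. Since $S'$ supports $S$, we have $P_0\le4|S'\setminus S|$.
Lemma~\ref{lem:links}(b) gives
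\[
  \sum_{(u,e)}\nu(u,e)\le\frac2t\sum_{u\in S'}\dim(u)=P+\frac\delta2|S'| .
\]
Subtracting $P-P_0$ from both sides, we obtain
\begin{equation}\label{eq:excess}
  \sum_{(u,e):\ \nu(u,e)\ge1}\bigl(\nu(u,e)-1\bigr)\le P_0+\frac\delta2|S'| .
\end{equation}

For each edge $e$, choose a maximal matching among the pairs of points of $S'$
that are neighbors along $e$. Call $(u,e)$ matched if this matching covers
$u$. An unmatched port $(u,e)$ with $\nu(u,e)\ge1$ has a neighbor $u'$, and
$(u',e)$ is matched by maximality. Charge $(u,e)$ to $(u',e)$. A matched port
receives at most $\nu(u',e)-1$ charges. By~\eqref{eq:excess}, at most
$2P_0+\frac\delta2|S'|$ ports are unmatched in total.

Let $\mu(a)$ be the number of points of $S'$ with value $a$. Then
$|\mu|=|S'|$, and $\mu$ is supported on at most $L$ values. Two points matched
along $e$ have the same label on $e$, so they cancel in $\disc_e(\mu)$. Thus
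$\disc(\mu)$ is at most the number of unmatched ports, and $L$-soundness gives
\[
  \delta|S'|\le\disc(\mu)\le8|S'\setminus S|+\frac\delta2|S'| .
\]
Therefore $|S'\setminus S|\ge\delta|S'|/16\ge\delta|S|/16$.
\end{proof}

We now arrange the support condition in layers. For a definite Horn formula
$\chi$, let $\operatorname{dist}_\chi(s,x)$ be the least number of rules of
$\chi$ that derive $x$ from $s$, or $\infty$ if $x$ cannot be derived. This is
the size of a shortest hyperpath in the sense of~\cite{HKS13}.

\begin{lemma}\label{lem:horn}
Given $I$ and $L$ as in Lemma~\ref{lem:network}, one can construct in time
$f(m,L)\,n^{O(d)}$ a formula $\chi\in\DefHorn\cap\TCNF$ without unit clauses,
and variables $s$ and $x$, such that $s$ is not the head of any rule and:
\begin{enumerate}
\item[(a)] if $I$ is a yes-instance, then
  $\operatorname{dist}_\chi(s,x)=O(Md^2\log2L)$;
\item[(b)] if $I$ is a no-instance, then $\operatorname{dist}_\chi(s,x)>L$.
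\end{enumerate}
\end{lemma}
\begin{proof}
Construct $U$ from the network of Lemma~\ref{lem:network}. We have
$p\le f(m,L)n^{O(1)}$, so $|U|\le Kp^{2t+3}\le f(m,L)n^{O(d)}$. Let
$T=(16/\delta)(1+\lfloor\log L\rfloor)$. Bernoulli's inequality gives
$(1+\delta/16)^T\ge2^{1+\lfloor\log L\rfloor}>L$.

For $u\in U$, number the edges at its node as $e_1,\dots,e_{\deg(u)}$.
Introduce variables $[u,\tau]$ for $0\le\tau\le T$, and $[u,\tau,i]$ for
$1\le\tau\le T$ and $1\le i<\deg(u)$. We also write $[u,\tau,0]$ for
$[u,\tau-1]$, and $[u,\tau,\deg(u)]$ for $[u,\tau]$. For each $u\in U$, the
formula $\chi$ contains the rules
\[
  s\to[u,0],\qquad
  [u,\tau,i-1]\wedge[u',\tau-1]\to[u,\tau,i],\qquad
  [u,T]\to x,
\]
where $1\le\tau\le T$, $1\le i\le\deg(u)$, and $u'$ ranges over the neighbors
of $u$ along $e_i$. This formula can be built within the time bound.

(a) Apply Lemma~\ref{lem:links}(a) to a solution of the network. We obtain $K$
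points of $U$, one over each node, that are neighbors along every edge. For
these points, $K$ rules derive the variables $[u,0]$, and at most $4K$ rules
lead from each $\tau$ to the next. Hence
$\operatorname{dist}_\chi(s,x)\le K+4KT+1=O(Md^2\log2L)$.

(b) Suppose that a set of at most $L$ rules derives $x$ from $s$. Let $S_\tau$
be the set of points $u$ for which it derives $[u,\tau]$. Then $|S_0|\le L$
and $S_T\ne\emptyset$. Deriving $[u,\tau]$ requires $[u,\tau-1]$, and also
$[u',\tau-1]$ for some neighbor $u'$ along each $e_i$. So $S_{\tau-1}$
contains and supports $S_\tau$. Lemma~\ref{lem:growth} now gives
$|S_0|\ge(1+\delta/16)^T>L$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:horn}
Assume ETH, and let $\rho$ be a nondecreasing ratio for which $\lambda$ is
unbounded. Then none of the following problems can be solved in time
$f(k)\,N^{O(\lambda/\log^c2\lambda)}$:
\begin{enumerate}
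\item $\LB[\DefHorn\cap\TCNF]$, even for formulas with one unit clause;
\item $\LB[\NUHorn\cap\TCNF]$;
\item $\SUS[\Horn\cap\TCNF]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $I$ be an instance of \GCSP. As before, we may assume that $m$ exceeds a
suitable absolute constant. We have $\lambda(1)=1$, and
$\lambda(k+1)\le\lambda(k)+1$ because $\rho$ is nondecreasing. Since $\lambda$
is unbounded, it takes every positive integer value. Compute the least $k$
with $\lambda(k)=Md^4$, put $L=\rho(k)k$, and apply Lemma~\ref{lem:horn}.
Write $\Delta=\operatorname{dist}_\chi(s,x)$.

From $\rho(k)<2^r$ and $k\le r\lambda$ we get
$\log2L\le1+2r+\log\lambda=O(rd)$. For a yes-instance we therefore have
$\Delta+2=O(rMd^3)$. Since $d$ is large, this gives
$\Delta+2\le r(\lambda-1)<k$. For a no-instance we have $\Delta>L$. For the
three problems we use the formulas
\[
  \varphi_1=\chi\cup\{\{s\}\},\qquad
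  \varphi_2=\chi\cup\{\{\neg s,\neg x\}\},\qquad
  \varphi_3=\chi\cup\{\{s\},\{\neg x\}\}.
\]
Both constant assignments satisfy $\chi$. So a witness for $x$ in $\varphi_1$
must entail $x$ and contain $\{s\}$, and its least possible size is
$\Delta+1$. Likewise, a witness for $s$ in $\varphi_2$ must entail $\neg s$
and contain $\{\neg s,\neg x\}$, and its least possible size is $\Delta+1$.
The least size of an unsatisfiable subset of $\varphi_3$ is $\Delta+2$. Hence
the answer for any one of $(\varphi_1,x,k)$, $(\varphi_2,s,k)$ and
$(\varphi_3,k)$ decides $I$.

The numbers $k$ and $L$ are computable from $m$, so $N\le f(m)n^{O(d)}$. An
algorithm with the stated running time would thus decide $I$ in time
$f(m)\,n^{O(d+Md^{5-c})}$. The exponent is $O(m/\log^{c_0}2m)$, which
contradicts Theorem~\ref{thm:bkm}.
\end{proof}

For exponential ratios $\lambda$ is bounded. The same reduction then shows how
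the exponent depends on the base.

\begin{corollary}
Consider $\LB[\DefHorn\cap\TCNF]$ with $\rho(k)=2^{\lfloor k/b\rfloor}$, where
the positive integer $b$ is part of the input. It can be solved in time
$f(k,b)N^{O(b)}$. Assuming ETH, it cannot be solved in time
$f(k,b)N^{O(b/\log^c2b)}$, even if we require $k\ge k_0(b)$ for a fixed
computable function $k_0$.
\end{corollary}
\begin{proof}
Here $\lambda\le b$, so the algorithm of Theorem~\ref{thm:alg} gives the upper
bound. For the lower bound, take $b=Md^4$ and $k=bw$ with
$w=\max\{b,k_0(b)\}$. Then $\lambda=\lceil bw/(w+1)\rceil=Md^4$, and the proof
of Theorem~\ref{thm:horn} applies with this $k$.
\end{proof}

\section{Iterative Local Backbones}

Iteration does not help on the formula of Lemma~\ref{lem:cnf} or on
$\varphi_2$, because each has at most one backbone. The algorithms also extend
to the iterative problem, whose inputs we have assumed to be satisfiable.

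\begin{theorem}\label{thm:iter}
Let $\rho$ be a ratio.
\begin{enumerate}
\item $\ILB[\CNF]$ can be solved in time $N^{O(k)}$. Assuming ETH, it cannot
  be solved in time $f(k)N^{O(k/\log^c2k)}$, even on $\TCNF$.
\item $\ILB[\Horn]$ can be solved in time $f(k)N^{O(\lambda)}$. Assuming ETH,
  if $\rho$ is nondecreasing and $\lambda$ is unbounded, it cannot be solved
  in time $f(k)N^{O(\lambda/\log^c2\lambda)}$, even on $\NUHorn\cap\TCNF$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} The formula of Lemma~\ref{lem:cnf} is satisfiable, and
only $x$ can be a backbone of it. The formula $\varphi_2$ is satisfied by the
all-false assignment. It is also satisfied by making every variable except $s$
true, since $s$ is not a head. So only $s$ can be a backbone of $\varphi_2$.
In both cases the first step of any iteration must assign the variable in
question. For every $j$, this variable is therefore an iterative $j$-backbone
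exactly when it is a $j$-backbone. The proofs of Theorems~\ref{thm:cnf}
and~\ref{thm:horn} now apply unchanged.

\emph{Upper bounds.} We use a subroutine for $\SUS$. For Horn formulas this is
the algorithm of Theorem~\ref{thm:alg}. For general formulas it is exhaustive
search, where a set of at most $k$ clauses is tested for satisfiability by
trying all choices of one literal per clause.

Start with $Y=\emptyset$. As long as the subroutine accepts
$(\varphi|_{Y\cup\{\overline l\}},k)$ for some literal $l$ over an unassigned
variable, add $l$ to $Y$. Accept if $x$ is assigned at the end. This takes
$O(N^2)$ calls. By~\eqref{eq:reduct}, every assigned variable is an iterative
$\rho(k)k$-backbone, and $\varphi$ entails every literal in $Y$.

Conversely, let $l_1,\dots,l_j$ show that $x$ is an iterative $k$-backbone,
and suppose that $l_i$ is the first of these literals outside the final set
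$Y$. As $\varphi$ is satisfiable and entails $l_i$, the complement of $l_i$ is
not in $Y$ either. Take at most $k$ clauses of
$\varphi|_{\{l_1,\dots,l_{i-1}\}}$ that entail $l_i$. Their reduct by $Y$ is a
set of at most $k$ clauses of $\varphi|_Y$ that still entails $l_i$.
By~\eqref{eq:reduct}, the procedure would not have stopped. So all $l_i$ lie
in $Y$, and the procedure accepts.
\end{proof}

\section{Conclusions}

General formulas and Horn formulas have the same parameterized complexity for
exact local backbones, but they respond differently to approximation. Under
ETH, and up to polylogarithmic factors, the exponent for 3CNF formulas stays
at $k$ for every computable ratio. For Horn formulas it is $k/\log2\rho(k)$,
provided that $\rho$ is nondecreasing and this quantity is unbounded.

The polylogarithmic factors remain open. Some come from
Theorem~\ref{thm:bkm} and some from our reductions. It would be interesting to
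remove them, at least for clauses of unbounded size. A second question is
whether exponent $k^{1-o(1)}$ is also necessary, for every ratio, when the
constraints are parity equations on three variables. Our argument needs
nonnegative weights, and does not control the cancellations that occur modulo
two.

\end{document}
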